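\documentclass[reqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\G}{{\mathcal G}}
\newcommand{\Hh}{{\mathcal H}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\Lam}{{\mathcal L}}
\DeclareMathOperator{\tr}{tr}
\providecommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}

\begin{document}

\title{Optimality of BIBD-extended designs:\\
a short proof of a corrected theorem,\\ and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a binary design with $v$ treatments and $b$ blocks of size $k$ that
maximizes every elementary symmetric polynomial of the Laplacian eigenvalues.
In 2019, Cakiroglu and Cameron stated that every extension of such a design by
a balanced incomplete block design (BIBD) is $A$- and $D$-optimal among the
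corresponding extensions of binary designs.

We show that this statement cannot be proved at full strength, because its
$A$-part is false. With $k=2$ it fails for every fixed positive number of added
copies of the BIBD, for infinitely many $v$ and suitable $b$; our proof gives
the existence of these parameters, not numerical values.
We also prove a corrected statement in a few lines: $D$-optimality always
holds, and $A$-optimality holds if at least $(v-3)b/2$ blocks are added. In
particular, the original statement is true for $k=2$ and $b\leq v+2$.

\keywords{$A$-optimality, $D$-optimality, BIBD-extended design, Regular graph
design, Laplacian coefficients}
\end{abstract}

\section{Introduction and Preliminaries}\label{intro}

An experimenter who has a good block design and can afford more blocks may
enlarge it by the blocks of a balanced design. All non-trivial eigenvalues of
the information matrix then increase by the same amount. This can change the
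ranking of competing designs, so one would like a condition on the original
design which guarantees that its extension is the best one.

We first fix the notation; see \cite{BC09} for the statistical background. A
\emph{binary design} is a collection of $b$ subsets of size $k$, the
\emph{blocks}, of a set of $v$ \emph{treatments}, where $2\leq k<v$ and blocks
may be repeated. Let $r_i$ be the number of blocks containing $i$, and let the
\emph{concurrence} $\lambda_{ij}$ be the number containing both $i$ and $j$.
The design is a \emph{BIBD} if all concurrences of distinct treatments are
equal and positive. It is a \emph{regular graph design} (RGD) if the $r_i$ are
equal and these concurrences differ by at most $1$. For $k=2$, binary designs
are the same as loopless multigraphs.

The \emph{Laplacian matrix} $L$ has diagonal entries $r_i(k-1)$ and
off-diagonal entries $-\lambda_{ij}$. Throughout, $n=v-1$. The
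\emph{non-trivial eigenvalues} $\rho^L=(\rho^L_1,\ldots,\rho^L_n)$ are the
eigenvalues of $L$ on the orthogonal complement of the all-$1$-vector. They are
non-negative, and their mean
\[
c=\frac{\tr L}{n}=\frac{bk(k-1)}{n}
\]
depends only on $v$, $b$ and $k$. Adding a BIBD with concurrence $y$ gives a
\emph{BIBD-extended design}. It has $yv(v-1)/(k(k-1))$ further blocks, and its
Laplacian matrix is
\[
L[y]=L+y(vI_v-J_v),
\]
where $I_v$ is the identity and $J_v$ the all-$1$-matrix. For $k=2$ this
extension exists for every positive integer $y$: add $y$ copies of the complete
graph. The non-trivial eigenvalues of $L[y]$ are $vy+\rho_i^L$. An extended
design is \emph{$A$-optimal} or \emph{$D$-optimal} in a class if it maximizes,
respectively,
\[
A(y,L)=n\Big/\sum_{i=1}^n\frac{1}{vy+\rho_i^L}
\qquad\text{or}\qquad
D(y,L)=\prod_{i=1}^n(vy+\rho_i^L).
\]

Let $S_j$ be the $j$th elementary symmetric polynomial, with $S_0=1$. Following
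\cite{CC19}, we write $\Lam_1(v,b,k)$ for the set of Laplacian matrices of
binary designs, and $\Lam_{v-1}(v,b,k)$ for the set of those which maximize all
of $S_1(\rho^L),\ldots,S_{n}(\rho^L)$ at once.

Constantine \cite{Con86} and Cheng \cite{Che92} showed that, when there are
many blocks, the comparison of designs is governed by the symmetric functions
of the eigenvalues of lowest degree. Cakiroglu \cite{Cak15} expressed the $A$-
and $D$-values of extended designs in terms of the $S_j$. Building on this,
Cakiroglu and Cameron \cite[Theorem 2.8]{CC19} stated a result that needs no
lower bound on the size of the extension:
\begin{itemize}
\item[$(*)$] \emph{If $L\in\Lam_{v-1}(v,b,k)$, $y>0$ and a design with
Laplacian matrix $L[y]$ exists, then $A(y,L)\geq A(y,M)$ and
$D(y,L)\geq D(y,M)$ for all $M\in\Lam_1(v,b,k)$.}
\end{itemize}
They deduce the $A$-part from their Lemma 2.7, which asserts that the $A$-value
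increases with each $S_j$. The proof of that lemma replaces
$\partial z_i/\partial S_j$ by $1/(\partial S_j/\partial z_i)$, that is, it
inverts a Jacobian matrix entry by entry. It is modelled on an argument of
Stevanovi\'c \cite{Ste09}, which Ili\'c, Krtini\'c and Ili\'c \cite{IKI10}
showed to be incorrect. For functions that do increase with the $S_j$, see
\cite{IKI10,Sra19}. We know of no earlier correction or refutation of $(*)$.

We will see that no other proof can establish $(*)$ in full, since the
statement itself is false. In Section \ref{positive} we give a direct proof of
its $D$-part, and of its $A$-part under an explicit lower bound on $y$. In
Section \ref{small} we observe that this bound is no restriction for $k=2$ and
$b\leq v+2$. In Section \ref{counter} we disprove $(*)$, using RGDs that come
from projective spaces over the field with five elements. No result of
\cite{CC19} is used.

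\section{$A$- and $D$-optimality of BIBD-extended designs}\label{positive}

The first part of the following theorem, with its proof, is as in \cite{CC19}.
The second part needs only a bound on the degree of a polynomial.

\begin{theorem}\label{main}
Let $L,M\in\Lam_1(v,b,k)$ satisfy $S_j(\rho^L)\geq S_j(\rho^M)$ for all $j$,
and let $y>0$. Then
\begin{enumerate}
\item $D(y,L)\geq D(y,M)$;
\item $A(y,L)\geq A(y,M)$, provided that
\begin{equation}\label{condition}
\sum_{i=1}^n\frac{\rho_i^L}{vy+\rho_i^L}\leq 2 .
\end{equation}
\end{enumerate}
Condition \eqref{condition} holds whenever
$y\geq y_0:=\dfrac{(v-3)\,bk(k-1)}{2v(v-1)}$.
\end{theorem}

\begin{proof}
Put $P_L(t)=\prod_i(t+\rho_i^L)=\sum_jS_j(\rho^L)t^{n-j}$, and define $P_M$ in
the same way. The polynomial $Q=P_L-P_M$ has non-negative coefficients, and its
degree is at most $n-2$ because $\tr L=\tr M$. At $t=vy$ we therefore have
$Q\geq0$, which is the first part, and $tQ'\leq(n-2)Q$. Condition
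\eqref{condition} says that $tP_L'\geq(n-2)P_L$. Hence
\begin{equation}\label{difference}
\sum_{i=1}^n\frac1{t+\rho_i^M}-\sum_{i=1}^n\frac1{t+\rho_i^L}
=\frac{P_M'}{P_M}-\frac{P_L'}{P_L}
=\frac{P_L'Q-P_LQ'}{P_LP_M}
\end{equation}
is non-negative, which is the second part. Finally, $x/(t+x)$ is concave in
$x\geq0$, so the sum in \eqref{condition} is at most $nc/(t+c)$. This is at
most $2$ when $t\geq(n-2)c/2=vy_0$.
\end{proof}

Rewriting $y\geq y_0$ in terms of the number of added blocks gives the
corrected form of $(*)$.

\begin{corollary}\label{corrected}
Let $L\in\Lam_{v-1}(v,b,k)$ and $y>0$. Among the designs with Laplacian matrix
$M[y]$, $M\in\Lam_1(v,b,k)$, any design with Laplacian matrix $L[y]$ is
$D$-optimal. It is also $A$-optimal if at least $(v-3)b/2$ blocks have been
added.
\end{corollary}

Condition \eqref{condition} is the exact limit of what the inequalities between
the $S_j$ can give for real vectors with the same sum. Indeed, suppose that the
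$\rho_i^L$ are positive and distinct and that \eqref{condition} fails. For small
$\varepsilon>0$ the polynomial $P_L(t)-\varepsilon t^{n-2}$ still has $n$
negative roots, and for $Q=\varepsilon t^{n-2}$ the right-hand side of
\eqref{difference} is negative at $t=vy$.

This reversal also occurs for actual designs. Take $v=4$, $b=26$ and $k=2$. Let
$L$ have concurrence $11$ on two disjoint pairs and $1$ on the other pairs, and
let $M$ have concurrence $16$ on one pair and $2$ on the others. Then
\[
\begin{array}{c|c|c|c}
 &\rho&(S_1,S_2,S_3)&\sum_i1/(4+\rho_i)\\ \hline
L&(4,24,24)&(52,768,2304)&11/56\\
M&(8,8,36)&(52,640,2304)&23/120
\end{array}
\]
and so $A(1,L)<A(1,M)$. This disproves Lemma 2.7 of \cite{CC19}. It does not
disprove $(*)$, for which $L$ has to maximize each $S_j$ among \emph{all}
designs.

\section{The case $k=2$ and $b\leq v+2$}\label{small}

The applications of $(*)$ in \cite[Section 3]{CC19} have $k=2$ and
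$b\in\{v-1,v\}$. In this range nothing is lost.

\begin{corollary}
If $k=2$ and $b\leq v+2$, then both conclusions of Theorem \ref{main} hold for
every $y\geq1$. In particular, $(*)$ is true for these parameters.
\end{corollary}

\begin{proof}
We have $y_0\leq(v-3)(v+2)/(v(v-1))<1$. If $L[y]$ belongs to a design, then its
entries are integers, so $y>0$ implies $y\geq1$.
\end{proof}

Every $S_j$ is maximized by the path among trees on $v$ vertices \cite{ZG08},
and by the cycle among connected simple graphs with $v$ vertices and $v$ edges
\cite{SI09}. Theorem \ref{main} compares two designs at a time, so it applies
within these classes. For every $y\geq1$, the extended path and the extended
cycle are thus $A$- and $D$-optimal among the extensions of the graphs in their
respective classes.

\section{BIBD-extended RGDs that are $D$-optimal but not $A$-optimal}
\label{counter}

We will take a bipartite regular graph $\G$ and add $\lambda$ copies of the
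complete graph. For large $\lambda$ the resulting RGD maximizes every $S_j$,
but there is a last value of $\lambda$ at which some competitor has a larger
$S_j$. We show that this competitor has the larger $A$-value at a much later
value of $\lambda$. Comparing regular graphs by their triangles and longer
closed walks is a standard method; see \cite{PR02,AFNW06,Cak15}.

We use two published results.
\begin{itemize}
\item Each $S_j$ is Schur-concave on non-negative vectors
\cite[Section 3.F]{MOA11}. In particular, $S_j$ does not decrease when a
non-negative vector is moved along the segment towards the constant vector with
the same mean.
\item A triangle-free simple graph on $v$ vertices with minimum degree greater
than $2v/5$ is bipartite (Andr\'asfai, Erd\H{o}s and S\'os \cite{AES74}).
\end{itemize}

\subsection{Two regular graphs}

For a positive integer $h$, put
\[
\delta=5^h,\qquad m=\frac{\delta-1}{2},\qquad v=5m+2=\frac{5^{h+1}-1}{2}.
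\]
Then $m$ is even and $\delta=2m+1>2v/5$. Asymptotic notation refers to
$h\to\infty$. For a simple graph $\K$, we write $A_\K$ and $L_\K$ for its
adjacency and Laplacian matrices and $T(\K)$ for its number of triangles.

The projective space $PG(h,5)$ has $v/2$ points and $v/2$ hyperplanes. Let $\G$
be the bipartite graph that joins each point to the hyperplanes not containing
it. This graph is $\delta$-regular, and two distinct points have $4\delta/5$
common neighbours. The point-hyperplane block $B$ of $A_\G$ therefore satisfies
$BB^T=(\delta/5)(I+4J)$. So $A_\G$ has the eigenvalues $\pm\delta$, once each,
and $\pm\sqrt{\delta/5}$, each with multiplicity $g:=v/2-1$. Thus
\begin{equation}\label{G}
T(\G)=0,\qquad \tr A_\G^4=32m^4+O(m^3).
\end{equation}

The second graph is a small modification of the blown-up pentagon, the extremal
example in \cite{AES74}. Take sets $V_1,\ldots,V_5$ of sizes $m+1,m+1,m,m,m$,
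join every vertex of $V_i$ to every vertex of $V_{i+1}$ (indices modulo $5$),
and add a perfect matching on $V_4$. The resulting graph $\Hh$ is
$\delta$-regular on $v$ vertices. Each triangle consists of one of the $m/2$
matching edges and one of the $2m$ vertices of $V_3\cup V_5$. The pentagon has
$30$ closed walks of length $4$, and only $O(m^3)$ such walks in $\Hh$ use a
matching edge. Thus
\begin{equation}\label{H}
T(\Hh)=m^2,\qquad \tr A_\Hh^4=30m^4+O(m^3).
\end{equation}

\subsection{Competing designs}

For an integer $\lambda\geq0$, let $L_\lambda=L_\G[\lambda]$. This is the
Laplacian matrix of an RGD with $b_\lambda=\lambda\binom v2+v\delta/2$ blocks
of size $2$, and its mean non-trivial eigenvalue is $c=\lambda v+v\delta/n$.
We call $M\in\Lam_1(v,b_\lambda,2)$ a \emph{rival} of $L_\lambda$, \emph{with
index $j$}, if $S_j(\rho^M)>S_j(\rho^{L_\lambda})$. So $L_\lambda$ lies in
$\Lam_{v-1}(v,b_\lambda,2)$ if and only if it has no rival.

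For any $M\in\Lam_1(v,b_\lambda,2)$, write
\[
\rho_i^{L_\lambda}=c+z_i,\qquad \rho_i^M=c+\tilde z_i,\qquad
\Delta_i=S_i(z)-S_i(\tilde z).
\]
The vectors $z$ and $\tilde z$ have sum zero, so $\Delta_0=\Delta_1=0$. From
the expansion $S_j(c+z)=\sum_{i\leq j}\binom{n-i}{j-i}c^{j-i}S_i(z)$ we obtain,
for $1\leq j\leq n$,
\begin{equation}\label{shift}
S_j(c+z)-S_j(c+\tilde z)=\binom njc^j\sum_{i=2}^n\omega_is^i\Delta_i,
\end{equation}
where
\[
s=\frac{j}{nc}\leq\frac1c,\qquad
\omega_i=\prod_{a=0}^{i-1}\frac{1-a/j}{1-a/n}.
\]
Note that $1\geq\omega_2\geq\cdots\geq\omega_n\geq0$, and that $\omega_i=0$ for
$i>j$.

For a real vector $x$ with sum zero, let $p_a=\sum_ix_i^a$ and
$\|x\|=\sqrt{p_2}$. Newton's identities
$iS_i=\sum_{a=1}^i(-1)^{a-1}S_{i-a}p_a$ give
\[
S_2=-\frac{p_2}2,\qquad S_3=\frac{p_3}3,\qquad
S_4=\frac{p_2^2}8-\frac{p_4}4 .
\]
Since $p_1=0$ and $|p_a|\leq\|x\|^a$ for $a\geq2$, they also give, by induction
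on $i$,
\begin{equation}\label{newton}
|S_i(x)|\leq\|x\|^i .
\end{equation}

\begin{lemma}\label{regular}
Let $M=L_\K[\lambda]$, where $\K$ is a simple $\delta$-regular graph on $v$
vertices. Then $\|\tilde z\|=\|z\|\leq v/2$, and
\[
\Delta_2=0,\qquad \Delta_3=2T(\K),\qquad
\Delta_4=\frac{\tr A_\K^4-\tr A_\G^4}{4}+\frac{6\delta}{n}T(\K).
\]
\end{lemma}

\begin{proof}
Let $\delta,\theta_1,\ldots,\theta_n$ be the eigenvalues of $A_\K$. Then
$\tilde z_i=-\theta_i-\delta/n$, and
\[
\sum_i\theta_i=-\delta,\qquad \sum_i\theta_i^2=\delta(v-\delta),\qquad
\sum_i\theta_i^3=6T(\K)-\delta^3.
\]
Hence $p_2(\tilde z)=\delta(v-\delta)-\delta^2/n\leq v^2/4$. Up to terms that
do not depend on $\K$, the sum $p_3(\tilde z)$ equals $-6T(\K)$ and the sum
$p_4(\tilde z)$ equals $\tr A_\K^4+24\delta T(\K)/n$. The same formulas apply
to $z$ and $\G$, and the statement follows from the expressions for $S_2$,
$S_3$ and $S_4$.
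\end{proof}

\begin{lemma}\label{rivals}
Let $\lambda\geq10$, and let $M$ be a rival of $L_\lambda$ with index $j$. Then
\begin{enumerate}
\item $\|\tilde z\|\leq v$, and $|\Delta_i|\leq2v^i$ for all $i$;
\item if $l$ is the least index with $\Delta_l\neq0$, then $l\in\{2,3\}$,
$\Delta_l\geq1$ and $j>l$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Suppose that $\|\tilde z\|>v$, and put $\hat z=v\tilde z/\|\tilde z\|$. By
Schur-concavity, $S_j(c+\hat z)\geq S_j(c+\tilde z)>S_j(c+z)$. On the other
hand, $S_2(z)-S_2(\hat z)\geq3v^2/8$ and $vs\leq1/10$. With \eqref{newton},
\[
\sum_{i=2}^n\omega_is^i\bigl(S_i(z)-S_i(\hat z)\bigr)
\geq\omega_2s^2v^2\Bigl(\frac38-2\sum_{a\geq1}10^{-a}\Bigr)\geq0 .
\]
This contradicts \eqref{shift} with $\hat z$ in place of $\tilde z$. So
$\|\tilde z\|\leq v$, and the bound on $\Delta_i$ follows from \eqref{newton}.

2. The number
\[
\Delta_2=S_2(\rho^{L_\lambda})-S_2(\rho^M)=\tfrac12(\tr M^2-\tr L_\lambda^2)
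\]
is an integer, since both characteristic polynomials have integer coefficients.
Now $\tr M^2$ is the sum of the squares of the entries of $M$. The diagonal
entries are integers with a fixed sum, and so are the off-diagonal entries.
Integers with a fixed sum have the least sum of squares exactly when they
differ by at most $1$, as they do in $L_\lambda$. Hence either $\Delta_2\geq1$,
or $M=L_\K[\lambda]$ for a simple $\delta$-regular graph $\K$. In the second
case, Lemma \ref{regular} gives $\Delta_2=0$, and it gives $\Delta_3\geq2$
unless $\K$ is triangle-free.

Suppose that $\K$ is triangle-free. As $\delta>2v/5$, it is bipartite. So its
eigenvalues are $\pm\delta,\pm\mu_1,\ldots,\pm\mu_g$, where
$\sum_i\mu_i^2=v\delta/2-\delta^2$ does not depend on $\K$. With
$u=\lambda v+\delta$ we have
\begin{align*}
\prod_{i=1}^n(t+\rho_i^M)
&=(t+u+\delta)\prod_{i=1}^g\bigl((t+u)^2-\mu_i^2\bigr)\\
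&=(t+u+\delta)\sum_{a=0}^g(t^2+2ut)^{g-a}
S_a(u^2-\mu_1^2,\ldots,u^2-\mu_g^2).
\end{align*}
The numbers $u^2-\mu_i^2$ are non-negative and have a fixed sum, and for $\G$
they are all equal. By Schur-concavity, every coefficient of this polynomial in
$t$ is at most the corresponding coefficient for $\G$. This is impossible for a
rival.

Thus $l\in\{2,3\}$ and $\Delta_l\geq1$. Finally, if $j\leq l$, then the sum in
\eqref{shift} equals $\omega_ls^l\Delta_l\geq0$, which is again impossible.
\end{proof}

\begin{lemma}\label{last}
For all sufficiently large $h$, there is a largest integer $\lambda^*$ such
that $L_{\lambda^*}$ has a rival, and $\lambda^*\geq\lfloor m/40\rfloor$.
\end{lemma}

\begin{proof}
If $\lambda\geq3v^3$, then $c\geq3v^4$, and by Lemma \ref{rivals} a rival would
satisfy
\[
\sum_{i=2}^n\omega_is^i\Delta_i
\geq\omega_ls^l\Bigl(1-2v^3\sum_{a\geq1}(v/c)^a\Bigr)\geq0 .
\]
By \eqref{shift}, there are therefore no rivals for such $\lambda$.

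Now let $\lambda=\lfloor m/40\rfloor$, so that $c=m^2/8+O(m)$, and take
$M=L_\Hh[\lambda]$. By \eqref{G}, \eqref{H} and Lemma \ref{regular}, we have
$\Delta_2=0$, $\Delta_3=2m^2$ and $\Delta_4=-m^4/2+O(m^3)$. Also
$|\Delta_i|\leq2v^i$ by \eqref{newton}. For $j=n$ we have $s=1/c$ and all
$\omega_i=1$, and
\[
c^4\sum_{i=2}^n\frac{\Delta_i}{c^i}
=2m^2c-\frac{m^4}2+O(m^3)+O\Bigl(\frac{v^5}{c}\Bigr)
=-\frac{m^4}{4}+O(m^3).
\]
So $M$ is a rival with index $n$ when $h$ is large.
\end{proof}

\subsection{Failure of $A$-optimality}

\begin{theorem}\label{false}
There are constants $\gamma>0$ and $h_0$ with the following property. Let
$v=(5^{h+1}-1)/2$ with $h\geq h_0$, and let $y$ be an integer with
$1\leq y\leq\gamma v$. Then there exist $b$, an RGD with Laplacian matrix
$L\in\Lam_{v-1}(v,b,2)$, and a connected design with Laplacian matrix
$M^*\in\Lam_1(v,b,2)$, such that
\[
A(y,L)<A(y,M^*).
\]
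\end{theorem}

\begin{proof}
Suppose not. Then there is a sequence of values $h\to\infty$, with positive
integers $y=y(h)=o(v)$, for which no such designs exist. For each $h$ take
$\lambda=\lambda^*$ from Lemma \ref{last} and a rival $M$ of $L_\lambda$ with
index $j$. We use the notation $c$, $s$, $\omega_i$, $\Delta_i$, $l$ for this
rival. By Lemma \ref{last}, $1/c=O(v^{-2})$.

For every integer $Y>y$, the matrix $L=L_{\lambda+Y-y}$ has no rival, and
$M^*=M[Y-y]$ belongs to a connected design with the same number of blocks. Our
supposition gives $A(y,L)\geq A(y,M^*)$, that is,
\begin{equation}\label{assumption}
A(Y,L_\lambda)\geq A(Y,M)\qquad\text{for all integers }Y>y.
\end{equation}

\emph{Step 1: a limit polynomial.} Let $X=\max_i|\Delta_i|s^i$ and
$x_i=\Delta_is^i/X$. By Lemma \ref{rivals} we have $X\geq s^l$, $x_l>0$ and
\begin{equation}\label{tail}
|x_i|\leq2v^3(vs)^{i-l}\qquad(i\geq l).
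\end{equation}
Since $vs=O(1/v)$ and $l\leq3$, it follows that
\begin{equation}\label{seven}
\sum_{i\geq7}i\,|x_i|=O(1/v).
\end{equation}
Pass to a subsequence on which $l$ is constant, $j$ is constant or tends to
infinity, and $x_i$ tends to a limit $\xi_i$ for $2\leq i\leq6$. Because
$\max_i|x_i|=1$, the polynomial
\[
\varphi(\tau)=\sum_{i=2}^6\xi_i\tau^i
\]
is not identically zero. Clearly $\varphi(0)=0$.

\emph{Step 2: $\varphi(1)\leq0$.} As $M$ is a rival, \eqref{shift} gives
$\sum_i\omega_ix_i<0$. If $j\to\infty$, then $\omega_i\to1$ for each fixed $i$,
and the claim follows with \eqref{seven}.

If $j$ is constant, then $vs=O(v^{-2})$, so $\sum_{i\geq l+2}|x_i|\to0$ by
\eqref{tail}. Hence $\varphi(1)=\xi_l+\xi_{l+1}$, and
\[
\omega_{l+1}(x_l+x_{l+1})\leq\omega_lx_l+\omega_{l+1}x_{l+1}\leq o(1).
\]
Since $j>l$, the factor $\omega_{l+1}$ has a positive limit, and the claim
follows again.

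\emph{Step 3: $\varphi'(\tau)\geq0$ for $0<\tau<1$.} Fix $\tau$, and let $Y$ be
the least integer for which $C:=c+vY$ is at least $1/(s\tau)$. From $s\leq1/c$
we get $Y\geq(1/\tau-1)\lambda^*$, which exceeds $y$ for large $h$. Put
$\sigma=1/C$. Then $\sigma/s\leq\tau$, and $\sigma/s\to\tau$ because $vs\to0$.

Consider the polynomials
\[
R(t)=\prod_{i=1}^n(1+tz_i),\qquad
\tilde R(t)=\prod_{i=1}^n(1+t\tilde z_i),\qquad
F=R-\tilde R=\sum_i\Delta_it^i .
\]
Both $R$ and $\tilde R$ are positive at $\sigma$. We have
\[
\sum_{i=1}^n\frac1{C+z_i}=n\sigma-\sigma^2\frac{R'(\sigma)}{R(\sigma)},
\]
and likewise for $\tilde z$. So \eqref{assumption} says that
$R'/R\geq\tilde R'/\tilde R$ at $\sigma$. Substituting $\tilde R=R-F$, we obtain
\begin{equation}\label{derivative}
\sigma F'(\sigma)\geq\varepsilon F(\sigma),\qquad\text{where}\quad
\varepsilon=\frac{\sigma R'(\sigma)}{R(\sigma)}=\sum_{i=1}^n\frac{z_i}{C+z_i}.
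\end{equation}
Since $\sum_iz_i=0$ and $\|z\|\leq v$,
\[
\varepsilon=-\sum_{i=1}^n\frac{z_i^2}{C(C+z_i)}=O(v^2/c^2)\to0 .
\]
Moreover, by \eqref{seven},
\[
\frac{F(\sigma)}{X}=\sum_ix_i(\sigma/s)^i\to\varphi(\tau),\qquad
\frac{\sigma F'(\sigma)}{X}=\sum_iix_i(\sigma/s)^i\to\tau\varphi'(\tau).
\]
Dividing \eqref{derivative} by $X$ and taking the limit gives
$\varphi'(\tau)\geq0$.

Thus $\varphi$ is non-decreasing on $[0,1]$, with $\varphi(0)=0$ and
$\varphi(1)\leq0$. It must vanish identically, contradicting Step 1.
\end{proof}

\begin{corollary}
Statement $(*)$ is false. It remains false if $y>0$ is replaced by $y\geq f(v)$
for any function $f(v)=o(v)$.
\end{corollary}

\begin{proof}
For $k=2$ the extended designs exist for all positive integers $y$. Apply
Theorem \ref{false} with $h$ large and $y=\lfloor\gamma v\rfloor$.
\end{proof}

The counterexample does not depend on which designs are admitted in the
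definition of $\Lam_{v-1}(v,b,2)$. Both designs in Theorem \ref{false} are
connected, so disconnected designs may be excluded. Non-binary designs may be
included: a block of size $2$ that repeats a treatment contributes nothing to
the Laplacian matrix, and replacing it by a binary block decreases no
eigenvalue.

By Corollary \ref{corrected}, the extended RGDs of Theorem \ref{false} are
$D$-optimal among the extended designs. We have not computed $\gamma$, $h_0$ or
$b$, and we do not claim that the bound $(v-3)b/2$ is best possible for
matrices in $\Lam_{v-1}(v,b,k)$.

\begin{thebibliography}{AFNW06}

\bibitem[AES74]{AES74}
B.~Andr\'asfai, P.~Erd\H{o}s, and V.~T. S\'os.
On the connection between chromatic number, maximal clique and minimal degree
of a graph. \emph{Discrete Mathematics}, 8:205--218, 1974.

\bibitem[AFNW06]{AFNW06}
B.~M. \'Abrego, S.~Fern\'andez-Merchant, M.~G. Neubauer, and W.~Watkins.
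Trace-minimal graphs and $D$-optimal weighing designs.
\emph{Linear Algebra and its Applications}, 412:161--221, 2006.

\bibitem[BC09]{BC09}
R.~A. Bailey and P.~J. Cameron. Combinatorics of optimal designs.
In \emph{Surveys in Combinatorics 2009}, pages 19--73. Cambridge University
Press, 2009.

\bibitem[Cak15]{Cak15}
S.~A. Cakiroglu. Optimal regular graph designs. arXiv:1502.05287, 2015.

\bibitem[CC19]{CC19}
S.~A. Cakiroglu and P.~J. Cameron. Optimal BIBD-extended designs.
arXiv:1902.04496, 2019.

\bibitem[Che92]{Che92}
C.-S. Cheng. On the optimality of (M.S)-optimal designs in large systems.
\emph{Sankhy\=a}, 54:117--125, 1992.

\bibitem[Con86]{Con86}
G.~M. Constantine. On the optimality of block designs.
\emph{Annals of the Institute of Statistical Mathematics}, 38:161--174, 1986.

\bibitem[IKI10]{IKI10}
A.~Ili\'c, Dj.~Krtini\'c, and M.~Ili\'c. On Laplacian like energy of trees.
\emph{MATCH Communications in Mathematical and in Computer Chemistry}, 64,
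2010. arXiv:1103.4814.

\bibitem[MOA11]{MOA11}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold.
\emph{Inequalities: Theory of Majorization and Its Applications}.
Springer, second edition, 2011.

\bibitem[PR02]{PR02}
L.~Petingi and J.~Rodr\'iguez. A new technique for the characterization of
graphs with a maximum number of spanning trees.
\emph{Discrete Mathematics}, 244:351--373, 2002.

\bibitem[SI09]{SI09}
D.~Stevanovi\'c and A.~Ili\'c. On the Laplacian coefficients of unicyclic
graphs. \emph{Linear Algebra and its Applications}, 430:2290--2300, 2009.

\bibitem[Sra19]{Sra19}
S.~Sra. Logarithmic inequalities under a symmetric polynomial dominance order.
\emph{Proceedings of the American Mathematical Society}, 147:481--486, 2019.

\bibitem[Ste09]{Ste09}
D.~Stevanovi\'c. Laplacian-like energy of trees.
\emph{MATCH Communications in Mathematical and in Computer Chemistry},
61:407--417, 2009.

\bibitem[ZG08]{ZG08}
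B.~Zhou and I.~Gutman. A connection between ordinary and Laplacian spectra of
bipartite graphs. \emph{Linear and Multilinear Algebra}, 56:305--310, 2008.

\end{thebibliography}

\end{document}
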